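# MINIMAX ESTIMATION OF THE CONDITIONAL SURVIVAL FUNCTION IN A HAZARD MODEL WITH A MOVING SINGLE FUNCTIONAL INDEX FOR DEPENDENT GAUSSIAN CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study lifetimes whose hazard at time $y$ is an unknown function $g(y,\langle\theta_y,X\rangle)$ of a functional index that moves with $y$. The curves are Gaussian with summable α-mixing coefficients, and the lifetimes are conditionally independent. Let the index path have roughness exponent $H\in(0,1]$, and let $g$ have Hölder smoothness $a_1\ge0$ in the index and $a_2\ge 0$ in time. For a known index, and on the curves whose index stays in a bounded interval, the minimax root mean square error for the conditional survival function is of order*

$$n^{-\gamma/(2\gamma+1)},\qquad \gamma=\max\Big(a_1,\frac{a_2}{H}\Big)+\frac1{2H}.$$

*When $a_2>a_1H$, the upper bound also requires $H<1$, $2H(1-2a_1)\le1$ and a regular covariance. The rate is faster than any rate attainable with a fixed index. It is polynomial even for a merely bounded $g$, when the hazard itself cannot be estimated uniformly. For independent data and a link that is constant on each tail, it persists for an unknown index in a family of small entropy.*

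**Keywords:** *single index model; conditional hazard; dependent data; minimax rate; regularization by noise.*

**Mathematics subject classification:** *62G05; 62G20; 62N02; 60G15.*

## 1. INTRODUCTION

The single functional index model of [1] replaces a curve by one of its projections. In [2] it was combined with the local linear method of [3] to estimate the conditional hazard from α-mixing data, uniformly over the index. There the same projection governs the risk at every duration. However, when the curve and the lifetime run on the same clock, the risk at time $y$ is usually driven by the current value of the curve or by a weighted recent exposure [4]. The direction of projection then moves with $y$. The hazard still depends on one projection at a time, but the survival function depends on a continuum of them. This appears to bring back infinite-dimensional regression and its slow rates [5].

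For a known index, this is the marker-dependent hazard model of [6-8]. Those papers assume a smooth link $g$ and estimate either $g$ or its time integral at a frozen value of the marker. For covariates that are constant in time, adaptive minimax rates for the hazard are given in [9], and recent sequential inference in [10]. A parametric rate is obtained in [11] for a time-homogeneous marker hazard averaged over the future values of the marker. We know of no earlier minimax result for the survival function attached to an individual covariate path.

The contribution of this work is to find that rate for Gaussian curves. It turns out that the movement of the index makes the problem easier. Movement adds $1/(2H)$ derivatives to the link, and only the larger of the two rescaled smoothness exponents matters. The table gives the resulting root mean square errors for a known index, under the assumptions of Section 3.

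| Index path | $g$ only bounded | $a_1=a_2=2$ |
|---|---|---|
| Fixed | no uniform consistency | not faster than $n^{-2/5}$ |
| Differentiable and moving, $H=1$ | $n^{-1/4}$ | $n^{-5/12}$ |
| Ornstein–Uhlenbeck, $H=1/2$ | $n^{-1/3}$ | $n^{-5/11}$ |

If moreover $g$ does not depend on time and $H\le1/2$, we obtain the parametric rate $n^{-1/2}$ with no smoothness at all.

The smoothing effect of integration along an irregular path is well known in probability. It underlies the theory of local times [12, 13], regularization by noise [14, 15] and the approximation of occupation functionals [16]. Our Lemma 3 is an elementary form of it. We also use the fact that the bias of a series estimator of a linear functional is a product of two approximation errors [17]. The difficulty specific to survival data is that the subjects still at risk are no longer Gaussian: their law is distorted by the unknown, possibly discontinuous, hazard. We show that this distortion is as smooth as the argument requires.

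Section 2 describes the model and the estimator, and Section 3 lists and discusses the assumptions. The results are stated in Section 4, and Section 5 concludes. The remaining proofs are in the appendix.

## 2. MOVING SINGLE INDEX MODEL

Let $\{X_i,Y_i\}_{i\ge1}$ be a stationary sequence, where $X_i$ takes values in a separable Hilbert space $\mathcal H$ and $Y_i\ge0$. Follow-up ends at time 1, so we observe $X_i$, $\min(Y_i,1)$ and $1_{\{Y_i\le1\}}$ for $i\le n$.

An *index* is a family $\theta=(\theta_y)_{0\le y\le1}$ such that $(y,x)\mapsto\langle\theta_y,x\rangle$ is measurable. Besides elements of $\mathcal H$, we allow $\theta_y$ to be a measurable linear functional, such as the evaluation $x\mapsto x(y)$ of a continuous curve. The conditional hazard, cumulative hazard and survival function are

$$\lambda^x(y)=g(y,\langle\theta_y,x\rangle),\qquad \Lambda^x(y)=\int_0^y\lambda^x(t)\,dt,\qquad S^x(y)=e^{-\Lambda^x(y)}.\tag{1}$$

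The model of [2] corresponds to $\theta_y\equiv\theta$. We write $X$ for a new curve with the law of $X_1$, independent of the sample, and put

$$Z_y=\langle\theta_y,X\rangle,\qquad Z_i(y)=\langle\theta_y,X_i\rangle,\qquad R_i(y)=1_{\{Y_i\ge y\}}.$$

Fix $A>0$ and an integer $L\ge 0$. Divide $[-A,A)$ into cells of equal length $h\le1$, and regard the two remaining half-lines as two more cells. The vector $\psi(u)$ lists, for each bounded cell, the polynomials of degree at most $L$ orthonormal for Lebesgue measure on that cell, extended by zero. It also lists the indicators of the two half-lines. Thus $|\psi(u)|^2\le C/h$. Put $\psi_i(s)=\psi(Z_i(s))$ and

$$\widehat G(s)=\frac1n\sum_{i=1}^nR_i(s)\psi_i(s)\psi_i(s)^\top .$$

This matrix is block diagonal, with one block for each cell. Let $\widehat G^-(s)$ be its inverse after the eigenvalues below $1/\log n$ have been raised to $1/\log n$.

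For $1/\delta\in\mathbb N$, let $\Pi_\delta$ be the orthogonal projection of $L^2[0,1]$ onto the functions that are polynomials of degree at most $L$ on each of $1/\delta$ equal time bins. Let $\Pi_0$ be the identity. Applying $\Pi_\delta$ to each coordinate, set

$$w^x_y=\Pi_\delta\big[\,s\mapsto 1_{\{s\le y\}}\psi(\langle\theta_s,x\rangle)\big].$$

The estimators are

$$\widehat\Lambda^x(y)=\frac1n\sum_{i:\,Y_i\le1}w_y^x(Y_i)^\top\,\widehat G^-(Y_i)\,\psi_i(Y_i),\qquad \widehat S^x(y)=\exp\big(-\max(\widehat\Lambda^x(y),0)\big).\tag{2}$$

For $L=1$ and $\delta=0$, this is a piecewise linear Nelson–Aalen estimator in the spirit of [6, 8], accumulated along the index path of $x$. It does not use the covariance of the curves.

Let $\mathcal X_A$ be the set of $x$ such that $|\langle\theta_y,x\rangle|<A$ for almost every $y$. The risk is

$$\mathcal R(\widehat S)=\sup_{0\le y\le1}\mathbb E\Big[1_{\mathcal X_A}(X)\big(\widehat S^X(y)-S^X(y)\big)^2\Big],$$

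and $\mathcal R^*(\widehat S)$ is the same quantity without the indicator.

Finally, $\alpha(k)$ is the supremum of $|\mathbb P(B\cap B')-\mathbb P(B)\mathbb P(B')|$ over $j\ge1$, $B\in\sigma(X_i,\,i\le j)$ and $B'\in\sigma(X_i,\,i\ge j+k)$.

## 3. ASSUMPTIONS

The letters $c,C$ denote positive constants that do not depend on $n,h,\delta,y$ or $g$. For $a>0$, a function is called $(a,M)$-Hölder if its derivatives up to order $l=\lceil a\rceil-1$ are bounded by $M$ and the last one is Hölder continuous with exponent $a-l$ and constant $M$. For $a=0$ we only ask that it be bounded by $M$.

**(U1)** The sequence $(X_i)$ is stationary, centered and jointly Gaussian, with $\sum_k\alpha(k)<\infty$. Given all the curves, the $Y_i$ are independent with hazards $\lambda^{X_i}$.

**(U2)** $\mathbb EZ_y^2=1$ for all $y$, and for some $H\in(0,1]$ and $c_0>0$ the correlation $\rho(s,t)=\mathbb EZ_sZ_t$ satisfies
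$$|\rho(s,t)|\le1-c_0|s-t|^{2H}.$$

**(U3)** The link belongs to the class $\mathcal G(a_1,a_2)$ of measurable functions $g:[0,1]\times\mathbb R\to[0,M]$ such that each $g(y,\cdot)$ is $(a_1,M)$-Hölder on $[-A,A)$ and each $g(\cdot,u)$ is $(a_2,M)$-Hölder on $[0,1]$.

**(U4)** $H<1$ and $2H(1-2a_1)\le1$.

**(U5)** Off the diagonal, $\rho$ is twice continuously differentiable, with
$$|\partial_s\rho|\le C|s-t|^{2H-1},\qquad|\partial_s\partial_t\rho|\le C|s-t|^{2H-2}.$$

**(U6)** $Z$ has continuous paths, and $1-\rho(s,t)\le C|s-t|^{2H}$.

**(U7)** Each $g(y,\cdot)$ is constant on $(-\infty,-A)$ and on $[A,\infty)$.

**Comments on assumptions:** (U2) says that the index really moves. It involves only two times, and no Markov property is required. Conditions (U2), (U5) and (U6) hold for $\rho(s,t)=\exp(-|s-t|^{2H})$, which includes the Ornstein–Uhlenbeck process and a smooth stationary process. They also hold for standardized fractional Brownian motion observed on an interval away from the origin.

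In (U3), the class $\mathcal G(0,0)$ contains every measurable link with values in $[0,M]$. Conditions (U4) and (U5) serve only when we smooth in time, and the second inequality of (U4) is automatic if $H\le1/2$ or $a_1\ge1/4$. Condition (U6) is used only for the lower bound. Condition (U7) removes the restriction to $\mathcal X_A$.

## 4. MAIN RESULTS: MINIMAX RATES OF CONVERGENCE

Throughout,
$$\sigma=\frac1{2H},\qquad\gamma=\max\Big(a_1,\frac{a_2}H\Big)+\sigma,\qquad L\ge\max\Big(a_1,a_2,\frac1H\Big).$$

**Theorem 1.** Assume (U1)-(U3), and choose the smoothing parameters as follows.

(i) If $a_2\le a_1H$, take $\delta=0$ and $h\asymp n^{-1/(2\gamma+1)}$.

(ii) If $a_2>a_1H$, assume also (U4) and (U5), and take $\delta\asymp n^{-1/(2a_2+1+H)}$ and $h^{2a_1+1/H}\asymp\delta^{2a_2+1}$.

Then
$$\sup_{g\in\mathcal G(a_1,a_2)}\mathcal R(\widehat S)\le Cn^{-2\gamma/(2\gamma+1)}.$$
Over the links that satisfy (U7), the same bound holds for $\mathcal R^*$.

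*Proof:* The proof rests on a decomposition and the two lemmas below. We use one convention. Under (U7), put $g^\circ=g$. Otherwise put $g^\circ(s,u)=g(s,u)1_{[-A,A)}(u)$ and delete the two unbounded cells from $\psi$. Set
$$\Lambda^\circ(y)=\int_0^yg^\circ(t,Z_t)\,dt.$$
On $\{X\in\mathcal X_A\}$ we have $\Lambda^\circ=\Lambda^X$, and the deletion almost surely leaves the estimator unchanged. Since $|\widehat S-S|\le|\widehat\Lambda-\Lambda|$, it suffices to bound $\mathbb E(\widehat\Lambda^X(y)-\Lambda^\circ(y))^2$.

Let $\varphi$ be the standard normal density and define
$$r(s,u)=\mathbb E[S^X(s)\mid Z_s=u]\in[e^{-M},1].$$
Then $G(s)=\mathbb E\widehat G(s)=\int\psi\psi^\top r\varphi\,du$ satisfies $c_1I\le G(s)\le CI$ for a constant $c_1>0$. Let $\bar g(s,u)=\psi(u)^\top\bar a(s)$ be the orthogonal projection of $g^\circ(s,\cdot)$ onto the span of the coordinates of $\psi$ in $L^2(r(s,u)\varphi(u)du)$. Put
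$$b=g^\circ-\bar g,\qquad\bar\Lambda(y)=\int_0^1w_y^X(s)^\top\bar a(s)\,ds.$$
We write $\widehat\Lambda^X-\Lambda^\circ=(\widehat\Lambda^X-\bar\Lambda)+(\bar\Lambda-\Lambda^\circ)$.

**Lemma 1.** Under (U1)-(U3), and (U5) if $\delta>0$, we have $|b|\le Ch^{a_1}$ and
$$\mathbb E\big(\bar\Lambda(y)-\Lambda^\circ(y)\big)^2\le C\big(h^{2a_1+1/H}+\delta^{2a_2+1}\big).$$
If $g$ does not depend on time, the last term is absent and (U5) is not needed.

**Lemma 2.** Assume (U1)-(U3), $nh\ge cn^\kappa$ for some $\kappa>0$, and $H<1$ if $\delta>0$. Put $V=1/h$ if $\delta=0$, and $V=\delta^{-H}$ otherwise. Then
$$\mathbb E\big(\widehat\Lambda^X(y)-\bar\Lambda(y)\big)^2\le C\Big(\frac Vn+\frac{h^{2a_1}}{(nh)^2}\Big).$$

In case (i), $2\gamma=2a_1+1/H$ and $h^{2\gamma}\asymp1/(nh)$, which gives the result.

In case (ii), $2\gamma=(2a_2+1)/H$. Hence $h^{2a_1+1/H}$, $\delta^{2a_2+1}$ and $\delta^{-H}/n$ are all of order $n^{-2\gamma/(2\gamma+1)}$. In particular $n\ge ch^{-(2a_1+1/H)}$. As $H<1$, this implies $nh\ge cn^\kappa$ for some $\kappa>0$. By (U4) it also implies
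$$n^2h^{2+1/H}\ge ch^{2-4a_1-1/H}\ge c,$$
so that $h^{2a_1}(nh)^{-2}\le Ch^{2a_1+1/H}$. ∎

**Corollary 1.** Assume (U1)-(U4) and suppose that $g$ does not depend on time. With $\delta=1$ and $h\asymp n^{-1/(2a_1+1/H)}$, we have $\mathcal R(\widehat S)\le C/n$. If $H\le 1/2$, this applies to every bounded measurable link $g(u)$.

*Proof:* Here $V=1$, and the computation of case (ii) applies with $h^{2a_1+1/H}\asymp1/n$. ∎

The next result shows that Theorem 1 is sharp, and compares it with the classical model.

**Theorem 2.** Assume (U1), (U2) and (U6), and let $a_1,a_2\ge0$. The infima below are over all estimators, which may use $\theta$ and the law of the curves.

(i) We have
$$\inf_{\widetilde S}\sup_{g\in\mathcal G(a_1,a_2)}\mathcal R(\widetilde S)\ge cn^{-2\gamma/(2\gamma+1)},$$
even if the supremum is restricted to links satisfying (U7).

(ii) We have $\inf_{\tilde g}\sup_{g\in\mathcal G(0,0)}\mathbb E\int_0^1\int_{-A}^A(\tilde g-g)^2\,du\,dy\ge c$.

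(iii) If (U2) is replaced by $\theta_y\equiv\theta_0$ with $\mathbb EZ_0^2=1$, then the minimax risk in (i) is at least $cn^{-2a_1/(2a_1+1)}$.

We finally let the data choose the index and the smoothing parameters. Let $\Theta_n$ be a finite set of indices. Compute (2) on the first $\lfloor n/2\rfloor$ observations for every index in $\Theta_n$, every $h=2^{1-j}A\in[1/n,1]$ and every $\delta$ equal to $0$ or to some $2^{-j}\in[1/n,1]$, where $j\ge0$ is an integer. For each $y$, let $\check S(y)$ be the candidate that minimizes
$$\sum_{n/2<i\le n}\big(1_{\{Y_i>y\}}-\widehat S^{X_i}(y)\big)^2.$$

**Theorem 3.** Assume the conditions of Theorem 1 and (U7), and let the curves be independent. If some $\theta'\in\Theta_n$ satisfies $\sup_y\mathbb E\langle\theta_y-\theta'_y,X\rangle^2\le n^{-10}$, then
$$\mathcal R^*(\check S)\le C\Big(n^{-2\gamma/(2\gamma+1)}+\frac{\log(|\Theta_n|\log n)}n\Big).$$

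The procedure uses $a_1$, $a_2$ and $H$ only through the choice of a large enough $L$. The index costs nothing in rate when it lies in a known family whose entropy at radius $\varepsilon$ is $O(\varepsilon^{-1/(10\gamma+5)})$, for the distance $\sup_y(\mathbb E\langle\theta_y-\theta_y',X\rangle^2)^{1/2}$. This covers bounded Lipschitz parametric families as well as sufficiently smooth infinite-dimensional ones.

## 5. CONCLUSION

For Gaussian curves, letting the single index move with the duration gives a survival function that depends on the whole index path and yet can be estimated faster than with a fixed index. The reason is that the index stays within a distance $h$ of its current value only for a time of order $h^{1/H}$. An error that oscillates at scale $h$ is therefore averaged over about $h^{-1/H}$ stretches, and shrinks by the factor $h^{1/(2H)}$.

The results concern the error averaged over a new curve, not the error at each fixed curve. We have not determined the exact rate when $a_2>a_1H$ and (U4) or (U5) fails. The entropy condition following Theorem 3 is only sufficient, and that theorem is proved for independent data only.

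## 6. APPENDIX

We first prove three auxiliary lemmas. Let $(e_k)$ be the orthonormal Hermite polynomials. For a square integrable function $F$ of $X$, let $F_k$ be its component in the $k$-th Wiener chaos [18], and put
$$\|F\|_t^2=\sum_{k\ge0}(1+k)^t\,\mathbb EF_k^2,\qquad t\ge0.$$
For $f=\sum f_ke_k\in L^2(\varphi)$, put $\|f\|_t^2=\sum(1+k)^tf_k^2$, so that $\|f\|_t=\|f(Z_s)\|_t$.

We write $[\cdot,\cdot]$ for the inner product of $L^2(ds\,\varphi(u)du)$ on $[0,1]\times\mathbb R$. On this space $\Pi_\delta$ acts in the variable $s$. For a square integrable function $D$ of $X$, let
$$K_D(s,u)=\mathbb E[D\mid Z_s=u]=\sum_kd_k(s)e_k(u),\qquad d_k(s)=\mathbb E[D_k\,e_k(Z_s)].$$

**Lemma 3.** Under (U1) and (U2):

(a) $\int_0^1\|K_D(s,\cdot)\|_\sigma^2\,ds\le C\,\mathbb ED^2$.

(b) $\big\|\int_0^1f(s,Z_s)\,ds\big\|_\sigma^2\le C[f,f]$ for every $f\in L^2(ds\,\varphi(u)du)$.

(c) If (U5) holds and $\delta>0$, then $K=1_{\{s\le y\}}K_D$ satisfies $[K-\Pi_\delta K,K-\Pi_\delta K]\le C\delta\,\mathbb ED^2$.

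*Proof:* Let $T_k$ map $f\in L^2[0,1]$ to $\int_0^1f(s)e_k(Z_s)ds$, which belongs to the $k$-th chaos. The operator $T_k^*T_k$ has kernel $\rho(s,t)^k$. By Schur's test and (U2),
$$\|T_k\|^2\le\sup_s\int_0^1|\rho(s,t)|^kdt\le2\int_0^1e^{-c_0kv^{2H}}dv\le C(1+k)^{-\sigma}.$$
Expanding $f(s,\cdot)$ in Hermite polynomials gives (b). Since $d_k=T_k^*D_k$, we also get (a).

For (c), put $x=c_0|s-t|^{2H}\in[0,1]$. By (U2) and (U5),
$$|\partial_s\partial_t\rho^k|\le\frac C{|s-t|^2}\Big(kx(1-x)^{k-1}+k(k-1)x^2(1-x)^{k-2}\Big)\le\frac C{|s-t|^2},$$
uniformly in $k$, because the two terms are binomial probabilities up to a factor 2.

For $0<v\le\delta$, consider the kernel
$$Q(s,t)=\mathbb E\big[(e_k(Z_{s+v})-e_k(Z_s))(e_k(Z_{t+v})-e_k(Z_t))\big]$$
on $[0,1-v]^2$. It is a mixed second difference of $\rho^k$. So $|Q|\le4$ everywhere, and $|Q|\le Cv^2|s-t|^{-2}$ when $|s-t|>2v$. Hence $\sup_s\int|Q(s,t)|dt\le Cv$, and the argument used for (a) gives
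$$\int_0^{1-v}\big(d_k(s+v)-d_k(s)\big)^2ds\le Cv\,\mathbb ED_k^2.$$
Approximating $d_k$ by its mean on each bin, we obtain
$$\int_0^1(d_k-\Pi_\delta d_k)^2ds\le\frac1\delta\int_0^\delta\int_0^{1-v}\big(d_k(s+v)-d_k(s)\big)^2ds\,dv\le C\delta\,\mathbb ED_k^2.$$
Summing over $k$ controls all the bins except the one containing $y$. That bin contributes at most $\delta\,\mathbb ED^2$, since $\|K_D(s,\cdot)\|_0^2\le\mathbb ED^2$ for each $s$. ∎

**Lemma 4.** Under (U1)-(U3), $\sup_s\|1/r(s,\cdot)\|_\sigma\le C$.

*Proof:* We use the classical composition inequality [19, Theorem 2.87]: if $\Psi$ is smooth on $\mathbb R$ and $f$ is bounded, then the Sobolev norms of order $\sigma>0$ on the circle $\mathbb T$ satisfy
$$\|\Psi(f)\|_{W^{\sigma,2}(\mathbb T)}\le C\big(1+\|f\|_{W^{\sigma,2}(\mathbb T)}\big),$$
where $C$ depends only on $\sigma$, $\Psi$ and a bound on $\sup|f|$. The version on the circle follows from the version on the line by a cutoff.

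We transfer this inequality to functions of $X$ by a Gaussian rotation. Let $F$ be a bounded function of $X$, let $X'$ be an independent copy of $X$, and put $f(t)=F(X\cos t+X'\sin t)$. By Mehler's formula,
$$\mathbb Ef(t)f(t')=\sum_k\mathbb EF_k^2\,\cos^k(t-t').$$
Let $B_k$ be a sum of $k$ independent random signs. The $j$-th Fourier coefficient of $f$ then has mean square $\sum_k\mathbb EF_k^2\,\mathbb P(B_k=j)$. By Khintchine's inequalities,
$$\mathbb E\|f\|^2_{W^{\sigma,2}(\mathbb T)}=\sum_k\mathbb EF_k^2\ \mathbb E(1+B_k^2)^\sigma\asymp\|F\|_\sigma^2.$$
The same holds for $\Psi(F)$. Applying the composition inequality to each realization of $f$ gives
$$\|\Psi(F)\|_\sigma\le C(1+\|F\|_\sigma).\tag{3}$$

Now $0\le\Lambda^X(s)\le M$, and $\|\Lambda^X(s)\|_\sigma\le C$ by Lemma 3(b). So (3) gives $\|S^X(s)\|_\sigma\le C$. The square of the $k$-th Hermite coefficient of $r(s,\cdot)$ is at most $\mathbb E(S^X(s))_k^2$, whence $\|r(s,\cdot)\|_\sigma\le C$. Finally, apply (3) to $F=r(s,Z_s)$, with a smooth $\Psi$ equal to $1/z$ on $[e^{-M},1]$. ∎

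**Lemma 5.** Assume (U1). Let $|f|\le B$ and $\mathbb Ef(X_1,Y_1)^2\le v$, and put $\bar f=n^{-1}\sum_{i\le n}(f(X_i,Y_i)-\mathbb Ef)$. Then
$$\mathbb E\bar f^2\le\frac{Cv}n,\qquad\mathbb P(|\bar f|>t)\le2\exp\Big(-\frac{cnt^2}{v+Bt}\Big),\qquad\mathbb E\bar f^4\le C\Big(\frac{v^2}{n^2}+\frac{B^4}{n^4}\Big).$$

*Proof:* Two centered jointly Gaussian variables with correlation $\varrho$ are both positive with probability $1/4+\arcsin(\varrho)/(2\pi)$. So linear functionals of $X_i$ and $X_{i+k}$ have correlation at most $2\pi\alpha(k)$ in absolute value. With $p=1+4\pi\sum_{k\ge1}\alpha(k)$, it follows that
$$\operatorname{Var}\sum_i\langle v_i,X_i\rangle\le p\sum_i\operatorname{Var}\langle v_i,X_i\rangle\qquad\text{for all }v_i\in\mathcal H.$$

Theorem 1 of [20] states the following. If the joint covariance of centered jointly Gaussian vectors $U_1,\dots,U_n$ is at most $p$ times its block diagonal part, then $\mathbb E\prod f_i(U_i)\le\prod(\mathbb Ef_i(U_i)^p)^{1/p}$ for nonnegative measurable $f_i$. By conditioning on finitely many coordinates and passing to the limit, this holds for bounded functions of the $X_i$. Conditional independence of the $Y_i$ and Jensen's inequality then give
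$$\mathbb Ee^{tn\bar f}\le\big(\mathbb Ee^{pt(f(X_1,Y_1)-\mathbb Ef)}\big)^{n/p},\qquad t\in\mathbb R.$$
Expanding at $t=0$ gives the first bound. The usual proof of Bernstein's inequality gives the second, and integration gives the third. ∎

**Proof of Lemma 1:** On the unbounded cells $b=0$. On a bounded cell, $g(s,\cdot)$ is within $Ch^{a_1}$ of a polynomial of degree at most $L$. The weight $r\varphi$ lies between two positive constants there, so the weighted projection onto polynomials is bounded in supremum norm, uniformly in $h$. Hence $|b|\le Ch^{a_1}$.

Let $m=\lceil\sigma\rceil-1$, and let $P$ be the orthogonal projection of $L^2[-A,A]$ onto the functions that are polynomials of degree at most $m$ on each cell. We claim that
$$\|f-Pf\|_{L^2[-A,A]}\le Ch^\sigma\|f\|_\sigma.\tag{4}$$
Split $f=f_{\rm low}+f_{\rm high}$ according to whether the Hermite degree is at most $h^{-2}$ or not. The high part contributes at most $C\|f_{\rm high}\|_0\le Ch^\sigma\|f\|_\sigma$. Since $e_k'=\sqrt k\,e_{k-1}$ and $\sigma\le m+1$, the low part contributes at most
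$$Ch^{m+1}\|f_{\rm low}^{(m+1)}\|_{L^2[-A,A]}\le Ch^{m+1}\|f_{\rm low}\|_{m+1}\le Ch^\sigma\|f\|_\sigma.$$
This proves (4).

Fix $s$. The product $(Pf)\,P(1/r)$ has degree at most $2m\le L$ on each cell, so it is orthogonal to $b(s,\cdot)$ for the weight $r\varphi$. Therefore
$$\int bf\varphi\,du=\int_{-A}^Ab\Big(\frac{f-Pf}r+(Pf)\Big(\frac1r-P\frac1r\Big)\Big)r\varphi\,du.$$
By the Cauchy–Schwarz inequality, (4) and Lemma 4,
$$\Big|\int b(s,u)f(u)\varphi(u)\,du\Big|\le Ch^{a_1+\sigma}\|f\|_\sigma.\tag{5}$$

Since $\Pi_\delta$ is self-adjoint, $\bar\Lambda(y)=\int_0^y(\Pi_\delta\bar g)(t,Z_t)\,dt$. Take $D$ with $\mathbb ED^2=1$, and put $K=1_{\{s\le y\}}K_D$. Then
$$\mathbb E\big[D(\Lambda^\circ(y)-\bar\Lambda(y))\big]=[g^\circ-\Pi_\delta\bar g,K]=[b,\Pi_\delta K]+[g^\circ-\Pi_\delta g^\circ,K-\Pi_\delta K].$$
The operator $\Pi_\delta$ contracts each Hermite coefficient of $K$ in $L^2[0,1]$. So (5) and Lemma 3(a) bound the first term by $Ch^{a_1+\sigma}$.

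The second term vanishes if $\delta=0$ or if $g$ does not depend on time. Otherwise (U3) and Lemma 3(c) bound it by $C\delta^{a_2}\delta^{1/2}$. Taking the supremum over $D$ completes the proof. ∎

**Proof of Lemma 2:** Write $w=w_y^X$. We begin with two estimates.

First, let $a(s)$ be a vector function independent of $X$. Since $\mathbb E\psi(Z_t)\psi(Z_t)^\top\le I$,
$$\mathbb E\Big(\int_0^1w^\top a\,ds\Big)^2=\mathbb E\Big(\int_0^y\psi(Z_t)^\top(\Pi_\delta a)(t)\,dt\Big)^2\le\mathbb E\int_0^1|\Pi_\delta a|^2ds.\tag{6}$$

Second, let $\xi(s)$ be a random vector function with $|\xi(s)|\le C|\psi(Z_s)|$, supported on the block of the cell that contains $Z_s$. Then
$$\mathbb E\int_0^1|\Pi_\delta\xi|^2ds\le CV.\tag{7}$$
This is clear for $\delta=0$. For $\delta>0$, note that
$$|\xi(s)^\top\xi(t)|\le Ch^{-1}1_{\{|Z_s-Z_t|\le h\}}+C.$$
By (U2), $Z_s-Z_t$ has variance at least $2c_0|s-t|^{2H}$. So $\mathbb E|\xi(s)^\top\xi(t)|\le C|s-t|^{-H}$. The kernel of $\Pi_\delta$ is bounded by $C/\delta$ and vanishes unless $s$ and $t$ lie in the same bin. The left side of (7) is thus at most
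$$C\delta^{-2}\int_0^\delta\int_0^\delta|s-t|^{-H}ds\,dt\le C\delta^{-H}.$$

Next, consider the filtration generated by all the curves, including $X$, and by the deaths up to time $s$. By (U1), the processes
$$M_i(s)=1_{\{Y_i\le s\}}-\int_0^sR_i(t)g(t,Z_i(t))\,dt$$
are orthogonal martingales, with predictable variations given by the integrals [21]. The processes $w$, $\psi_i$ and $\widehat G^-$ are predictable. Put
$$\hat v(s)=\frac1n\sum_iR_i(s)\psi_i(s)\,b(s,Z_i(s)).$$
By the definition of $\bar g$, we have $\mathbb E\hat v(s)=0$. Substituting in (2) gives $\widehat\Lambda^X(y)-\bar\Lambda(y)=E_1+E_2+E_3$, where
$$E_1=\frac1n\sum_i\int_0^1w^\top\widehat G^-\psi_i\,dM_i,\qquad E_2=\int_0^1w^\top G^{-1}\hat v\,ds,$$
$$E_3=\int_0^1w^\top\Big[(\widehat G^--G^{-1})\hat v+(\widehat G^-\widehat G-I)\bar a\Big]ds.$$

We apply Lemma 5 at a fixed $s$. For an entry of $\widehat G(s)$ we may take $B=v=C/h$. For an entry of $\hat v(s)$ we may take $B=Ch^{a_1-1/2}$ and $v=Ch^{2a_1}$. For the block of any cell $J$, this yields
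$$\mathbb E\|(\widehat G-G)_J\|^4\le C(nh)^{-2},\qquad\mathbb E|\hat v_J|^4\le Ch^{4a_1}n^{-2}.\tag{8}$$
Also, the event $\Omega_s=\{\|\widehat G(s)-G(s)\|\le c_1/2\}$ fails with probability at most $Ch^{-1}e^{-cnh}$.

We may assume that $n$ is large. Then $\widehat G^-=\widehat G^{-1}$ on $\Omega_s$, with norm at most $2/c_1$. Off $\Omega_s$, all the integrands are bounded by a fixed power of $n$, so these events contribute $O(n^{-2})$ below.

Concerning $E_1$, use the martingale isometry, the inequality $\widehat G^-\widehat G\widehat G^-\le\widehat G^-$, and (7) with $\xi(s)=1_{\{s\le y\}}\psi(Z_s)$:
$$\mathbb EE_1^2\le\frac Mn\,\mathbb E\int_0^1w^\top\widehat G^-w\,ds\le\frac{CV}n.$$

Concerning $E_2$, note that $G^{-1}\hat v$ is the average of the centered functions
$$\xi_i(s)=G(s)^{-1}R_i(s)\psi_i(s)\,b(s,Z_i(s)).$$
Apply (6), then the variance bound of Lemma 5 to each coordinate of $\Pi_\delta\xi_i(s)$, and then (7) with $Z_1(\cdot)$ in place of $Z$:
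$$\mathbb EE_2^2\le\frac Cn\,\mathbb E\int_0^1|\Pi_\delta\xi_1|^2ds\le\frac{CV}n.$$

Concerning $E_3$, on $\Omega_s$ the square of the norm of the bracket is at most $C\sum_J\|(\widehat G-G)_J\|^2|\hat v_J|^2$. There are at most $C/h$ cells. By (6), (8) and the Cauchy–Schwarz inequality,
$$\mathbb EE_3^2\le\frac Ch\cdot\frac1{nh}\cdot\frac{h^{2a_1}}n+\frac C{n^2}.$$
The three bounds prove the lemma. ∎

**Proof of Theorem 2:** Put $a=\max(a_1,a_2/H)$ and $h\asymp n^{-1/(2\gamma+1)}$. Take $\delta\asymp h^{1/H}$ with $\delta\le\eta_1h^{1/H}$, and let $2A/h$ and $1/\delta$ be integers. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$ and equal to 1 on $[\eta,1-\eta]$. The constants $\eta\le1/8$, $\eta_1$ and $\epsilon$ will be chosen small, in this order.

For $0\le j<1/\delta$, $0\le l<2A/h$ and $\omega_{jl}\in\{0,1\}$, put
$$\chi_{jl}(s,u)=\chi\Big(\frac s\delta-j\Big)\chi\Big(\frac{u+A}h-l\Big),\qquad g_\omega=\frac M2+\epsilon h^a\sum_{j,l}\omega_{jl}\chi_{jl}.$$
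Since $h^a\le h^{a_1}$ and $h^a\le C\delta^{a_2}$, these links belong to $\mathcal G(a_1,a_2)$ for small $\epsilon$. They also satisfy (U7).

Give $\omega$ the uniform prior. Conditionally on the curves, the likelihood is
$$\prod_{i=1}^ng_\omega(Y_i,Z_i(Y_i))^{1_{\{Y_i\le1\}}}\exp\Big(-\int_0^1R_i(s)g_\omega(s,Z_i(s))\,ds\Big).$$
The $\chi_{jl}$ have disjoint supports, so this is a product of factors each involving only one $\omega_{jl}$. The coordinates of $\omega$ are therefore independent under the posterior.

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the two laws of the data is
$$\sum_i\mathbb E_\omega\int_0^1R_i\Big(g_\omega\log\frac{g_\omega}{g_{\omega'}}-g_\omega+g_{\omega'}\Big)(s,Z_i(s))\,ds\le Cn\epsilon^2h^{2a}\delta h\le C\epsilon^2.$$
For small $\epsilon$, Pinsker's inequality bounds their total variation distance by $1/2$. By convexity, the same bound holds for the laws of the data given $\omega_{jl}=0$ and given $\omega_{jl}=1$. The Bayes error for $\omega_{jl}$ is then at least $1/4$, and so
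$$\mathbb E\operatorname{Var}(\omega_{jl}\mid\text{data})\ge1/8.\tag{9}$$

Any estimator of $S^x(1)$ may be truncated to $[e^{-M},1]$, where the logarithm is Lipschitz. It is therefore enough to bound from below the Bayes risk for
$$\Lambda^X(1)=\frac M2+\epsilon h^a\sum_{j,l}\omega_{jl}T_{jl},\qquad T_{jl}=\int_0^1\chi_{jl}(s,Z_s)\,ds.$$
By posterior independence and (9), this risk is at least
$$\frac{\epsilon^2h^{2a}}8\sum_j\mathbb E\Big[1_{\mathcal X_A}(X)\sum_lT_{jl}^2\Big].\tag{10}$$

A centered Gaussian law on $C[0,1]$ charges every ball centered at zero, so $\pi_0=\mathbb P(\sup_y|Z_y|<A)>0$. Let $B_j$ be the event on which $\sup_y|Z_y|<A$ and both of the following hold:

- $Z_{j\delta}$ is at distance at least $2\eta h$ from the ends of its cell;
- the set of $s\in[j\delta,(j+1)\delta]$ with $|Z_s-Z_{j\delta}|>\eta h$ has measure at most $\delta/4$.

By (U6) and Markov's inequality,
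$$\mathbb P(B_j)\ge\pi_0-C\eta-C\frac{\delta^{2H}}{\eta^2h^2}\ge\frac{\pi_0}2$$
for suitable $\eta$ and $\eta_1$. On $B_j$, one of the $T_{jl}$ is at least $(1-2\eta)\delta-\delta/4\ge\delta/2$. So (10) is at least $ch^{2a}\delta\asymp h^{2\gamma}$, which proves (i).

For (ii), we have $a=0$. By (9), the Bayes risk for $g$ is at least $(\epsilon^2/8)\sum_{j,l}\iint\chi_{jl}^2\ge c$.

For (iii), delete the time factor from $\chi_{jl}$, and take $a=a_1$ and $h\asymp n^{-1/(2a_1+1)}$. The divergence is at most $Cn\epsilon^2h^{2a_1+1}\le C\epsilon^2$, so (9) still holds. Now $T_l=\chi((Z_0+A)/h-l)$ and $\sum_l\mathbb ET_l^2\ge c$. The bound (10) becomes $ch^{2a_1}$. ∎

**Proof of Theorem 3:** We use the hold-out inequality of [22, Theorem 7.1]. For independent data with responses and candidate estimators in $[0,1]$, least squares selection among $N$ candidates on a test sample of size $n'$ has risk at most twice that of the best candidate, plus $C(1+\log N)/n'$.

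Here $N\le C|\Theta_n|\log^2n$, and the grid contains a pair $(h,\delta)$ of the orders required by Theorem 1. It remains to compare, for this pair, the estimators built on $\theta$ and on $\theta'$. A prime marks the quantities built on $\theta'$, and $\varepsilon=n^{-5}$.

Fix $s$ and write $Z_s'-Z_s=\tau Z_s+W$, where $|\tau|\le\varepsilon$ and $W$ is independent of $Z_s$, with $\mathbb EW^2\le\varepsilon^2$. If an endpoint $u\in[-A,A]$ of a cell lies between $Z_s$ and $Z_s'$, then $|Z_s-u|\le2(\varepsilon A+|W|)$. This has probability at most $C\varepsilon$. So $Z_s$ and $Z_s'$ lie in different cells with probability at most $C\varepsilon/h$. Within a cell, $\psi$ has Lipschitz constant $Ch^{-3/2}$. Hence
$$\mathbb E|\psi(Z_s)-\psi(Z_s')|\le Ch^{-3/2}\varepsilon.\tag{11}$$

The operator $\Pi_\delta$ is bounded on $L^1$ and on $L^\infty$, uniformly in $\delta$. So $|w|$ and $|w'|$ are at most $Ch^{-1/2}$, and $\int_0^1\mathbb E|w-w'|\,ds\le Ch^{-3/2}\varepsilon$.

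The function $z\mapsto1/\max(z,1/\log n)$ has Lipschitz constant $\log^2n$, and a Lipschitz function of symmetric matrices keeps its constant in the Frobenius norm. Bounding each $R_j$ by 1, we get
$$\|\widehat G^-(s)-\widehat G'^-(s)\|\le C\,h^{-1/2}\log^2n\cdot\frac1n\sum_j|\psi_j(s)-\psi_j'(s)|.$$

All these bounds depend on the curves only. Given the curves, each $Y_i$ has a density at most $M$ on $[0,1]$, so the bounds can be integrated over $s$ in place of being evaluated at $Y_i$. Changing the three factors in (2) one at a time and using (11), we obtain
$$\mathbb E\big|\widehat\Lambda^X(y)-\widehat\Lambda'^X(y)\big|\le Ch^{-3}\varepsilon\log^2n\le C/n.$$
Finally, $(\widehat S-\widehat S')^2\le|\widehat S-\widehat S'|\le|\widehat\Lambda-\widehat\Lambda'|$, and Theorem 1 completes the proof. ∎
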